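# The reverse-time error of denoising diffusion probabilistic models and the forward-time error at twice the horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

A denoising diffusion probabilistic model (DDPM) starts its reverse-time dynamics from the standard Gaussian law instead of the terminal law of the forward process. The resulting reverse-time error is usually bounded by the forward-time error, the distance between these two laws. We prove parallel expansions in total variation which show that the reverse-time error at horizon $T$ is governed by the forward-time error at horizon $2T$. For Lipschitz perturbations of a Gaussian law, the two are comparable whenever the latter is small, with dimension-free constants and up to a remainder of arbitrarily high order. The upper bound extends to all log-concave laws with bounded covariance, at the price of a power of $\log d$. For isotropic log-concave data and $\bar\alpha_n=e^{-T}$, this improves the standard bound $O(\sqrt{d\bar\alpha_n})$ to $\tilde O(\sqrt d\,\bar\alpha_n^3)$, which is sharp up to logarithms. A horizon of about $\frac16\log d$ therefore suffices, although the forward process may need $\frac13\log d$ to mix.

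**Key words:** Denoising diffusion probabilistic model, initialization error, Appell polynomials, Polchinski equation, log-concave measures.

**AMS MSC 2020:** 60J60, 60E15, 65C30, 52A23

## 1 Introduction

A DDPM [14] with noise schedule $\{\alpha_i\}_{i=1}^n$ carries a data point $\mathbf x_0$ to $\sqrt{\bar\alpha_n}\,\mathbf x_0+\sqrt{1-\bar\alpha_n}\,Z$, where $\bar\alpha_n=\prod_i\alpha_i$ and $Z$ is standard Gaussian. In continuous time this is an Ornstein–Uhlenbeck process run up to the horizon $T=-\log\bar\alpha_n$. The sampler reverses the process, but starts from pure noise. Its output is therefore biased even when the score is exact and the time step tends to zero. We call this bias the *reverse-time error*. The *forward-time error* is the distance between the terminal law of the forward process and the standard Gaussian law.

Nakano [17] isolates the reverse-time error as an object of its own. He computes the transition density of the reverse-time stochastic differential equation (SDE), and uses the Schrödinger problem to relate the error to its forward-time counterpart. For Lipschitz perturbations of a Gaussian law he obtains a bound of order $\sqrt d\,\bar\alpha_n^{1/4}$. This raises the question studied here:

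*What is the actual relation between the two errors? In particular, must the forward process mix for the output to be accurate?*

We show that it need not. For data with good concentration properties, the reverse-time dynamics removes the initial mismatch as effectively as a second forward run of the same length. In high dimension, the initial law can be almost singular to the correct one while the output is close to the data in total variation.

### Related work

Most convergence analyses bound the reverse-time error by the forward-time one through data processing [4, 7, 9]. For data with second moment of order $d$, this gives $O(\sqrt{d\bar\alpha_n})$ and calls for a horizon of about $\log d$.

Forgetting in the reverse-time dynamics has been exploited in Wasserstein distance for strongly log-concave data [12], and through drift and minorization conditions [21]. A contraction estimate valid for every initial law cannot in general gain more than a factor of order $\sqrt{\bar\alpha_n}$, as Gaussian data and a shifted initial law show. The gain obtained below for isotropic data is $\bar\alpha_n^{3/2}$.

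Gaussian data can be treated by explicit computation [18], and a semigroup representation of the error appears in [8, Lemma F.1]. The closest work known to us is that of Vu and Rebentrost [23, Section 5.2]. For a diffusion of quantum states with spectral gap $\lambda_1$, they find that the leading term of the reverse-time error has order $e^{-2\lambda_1T}$ rather than $e^{-\lambda_1T}$. That computation is perturbative in the forward-time error. Our expansion is quantitative in the dimension and remains valid when the forward-time error is close to its maximum.

On the forward side, it is known that matching Gaussian moments speeds up mixing [6, 11]. We claim no novelty for that effect.

The proof combines several known ideas:

- iterated Poincaré inequalities [1];
- the diagram formula for Appell polynomials [13];
- Gaussian covariance expansions [15];
- the Polchinski equation [3] in Wick-ordered form [20];
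- the control of posterior covariances, as in Eldan's stochastic localization [10].

The estimates of stochastic localization do not apply directly. They concern observations drawn from the forward law, whereas ours are drawn from a Gaussian law that may be almost singular to it.

### Contributions

- An explicit expansion of the output law in total variation, parallel to an expansion of the forward law at twice the horizon (Theorem 1).
- A dimension-free, two-sided comparison of the two errors for the data considered in [17], and a one-sided comparison for log-concave data (Corollary 1).
- The sharp worst-case horizon $(\frac16+o(1))\log d$ for isotropic log-concave data (Corollary 2).

### Organization of the paper

Section 2 states the results and derives them from seven lemmas. Section 3 proves the lemmas.

## 2 Main results

### 2.1 Notation

Let $\gamma=N(0,I_d)$ and $\gamma[f]=\int f\,d\gamma$. For signed measures, put $D_{TV}(\mu,\nu)=\sup_{|g|\le1}|\int g\,d(\mu-\nu)|$.

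For tensors, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the Euclidean inner product and norm. A symmetric tensor $S$ of order $j\ge2$ can be read as a $d^p\times d^q$ matrix whenever $p+q=j$. We write $\|S\|$ for the largest operator norm of these matrices over $p,q\ge1$. If $S$ and $S'$ are symmetric of orders $p+r$ and $q+r$, then $S\otimes_rS'$ denotes their contraction in $r$ indices. It is a matrix product, so

$$
|S\otimes_rS'|\le|S|\,|S'|,\qquad |S\otimes_rS'|\le|S|\,\|S'\|\quad(q,r\ge1),\qquad |S|\le\sqrt d\,\|S\|. \tag{1}
$$

The Poincaré constant $C_P(\nu)$ is the least $\lambda$ such that $\mathrm{Var}_\nu f\le\lambda\int|\nabla f|^2d\nu$ for all smooth $f\in L^2(\nu)$. If it is finite, then $\Lambda_\nu(\xi)=\log\int e^{\xi\cdot x}\nu(dx)$ is finite near $0$ [2, Section 4.4]. The cumulant tensors and Appell polynomials of $\nu$ are

$$
\mathrm{cum}_j(\nu)=\nabla^j\Lambda_\nu(0),\qquad A^\nu_j(x)=\nabla_\xi^j\,e^{\xi\cdot x-\Lambda_\nu(\xi)}\big|_{\xi=0}.
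$$

The Hermite polynomials are $H_j=A_j^\gamma$.

We use standard facts on Gaussian measures from [2]. In particular, by hypercontractivity and Hölder's inequality, the $L^{1/2}(\gamma)$, $L^1(\gamma)$ and $L^2(\gamma)$ (quasi-)norms of a polynomial are comparable, with constants depending only on its degree.

### 2.2 Results

Write $\mu=\mu_{data}$, let $\mathbf x_0\sim\mu$, and put $a=\bar\alpha_n\in(0,1)$. Let $P_a$ be the law of $\sqrt a\,\mathbf x_0+\sqrt{1-a}\,Z$. Given that this variable equals $y$, the conditional law of $\mathbf x_0$ is

$$
\mu_{a,y}(dx)\propto e^{\theta_a y\cdot x-\tau_a|x|^2/2}\mu(dx),\qquad \theta_a=\frac{\sqrt a}{1-a},\quad\tau_a=\frac a{1-a}. \tag{2}
$$

We set $\mu_{0,y}=\mu$. The kernel (2) is the transition kernel of the reverse-time SDE over the whole horizon (cf. [17, Lemma 3]). The solution $X^*$ started from $\gamma$ thus has terminal law

$$
\mu_a^*=\int\mu_{a,y}\,\gamma(dy), \tag{3}
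$$

which is denoted by $p_1^*(x)dx$ in [17]. It depends on the noise schedule only through $a$. The two errors are

$$
\varepsilon_{rev}(a)=D_{TV}(\mu_a^*,\mu),\qquad\varepsilon_{fwd}(a)=D_{TV}(P_a,\gamma).
$$

Doubling the horizon replaces $a$ by $a^2$.

Let $c_0\ge0$ and $c_1\ge1$. We assume one of the following conditions.

**(H1)** $\mu$ has a density proportional to $e^{-x^\top Qx/2-U(x)}$, where $U$ is $c_0$-Lipschitz and $c_1^{-1}I_d\le Q\le c_1I_d$.

**(H2)** $C_P(\mu_{s,y})\le c_1$ for all $s\in[0,1/2]$ and $y\in\mathbb R^d$.

**(H3)** $\mu$ has a log-concave density and $\mathrm{Cov}(\mu)\le c_1I_d$.

*Remark.* Condition (H1) is the integrated form of the assumption on the data in [17]. By [5], if $V$ is $\alpha$-strongly convex and $U$ is $c_0$-Lipschitz, then the law proportional to $e^{-V-U}$ is the image of $\gamma$ under a map whose Lipschitz constant depends only on $\alpha$ and $c_0$. Its Poincaré constant is therefore bounded in terms of $\alpha$ and $c_0$. This class is preserved by (2), so all such laws satisfy (H2) with a dimension-free constant. Condition (H3) requires neither smoothness nor strong convexity.

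Let $\psi_d\ge1$ be the supremum of $C_P(\nu)/\|\mathrm{Cov}(\nu)\|$ over log-concave densities $\nu$ on $\mathbb R^d$. Klartag [16] proved that $\psi_d$ is at most an absolute constant times $\log(2d)$.

Fix an integer $N\ge2$. The letter $C$ denotes constants depending only on $N$, $c_0$ and $c_1$. We put

$$
\Gamma=\begin{cases}1&\text{under (H1)},\\ \sqrt d&\text{under (H2) or (H3)},\end{cases}
\qquad
\bar C=\begin{cases}C&\text{under (H1) or (H2)},\\ C\psi_d^{\,C}&\text{under (H3)}.\end{cases}
$$

Both $C$ and $\bar C$ may change between occurrences. All logarithmic losses below come from $\psi_d$.

Let $\kappa_j=\mathrm{cum}_j(\mu)-\mathrm{cum}_j(\gamma)$. Thus $\kappa_1=\mathbb E\mathbf x_0$, $\kappa_2=\mathrm{Cov}(\mu)-I_d$, and $\kappa_j=\mathrm{cum}_j(\mu)$ for $j\ge3$. Define

$$
R_a=\sum_{j=1}^N\frac{a^j}{j!}\langle\kappa_j,A_j^\mu\rangle,\qquad
F_a=\sum_{j=1}^N\frac{a^j}{j!}\langle\kappa_j,H_j\rangle,\qquad
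K(a)=\sum_{j=1}^Na^j|\kappa_j|+\Gamma a^{N+1}.
$$

**Theorem 1.** *Suppose that one of (H1)–(H3) holds. Then, for every $a\in(0,1)$,*

$$
D_{TV}\big(\mu_a^*,(1-R_a)\mu\big)+D_{TV}\big(P_{a^2},(1+F_a)\gamma\big)
\le\bar C\left\{(a+K(a))K(a)+\Gamma a^{N+1}\right\}. \tag{4}
$$

The two expansions have the same coefficients. One passes from the second to the first by changing the sign and replacing the Hermite polynomials by the Appell polynomials of the data. No smallness of $\varepsilon_{fwd}(a)$ is required.

**Corollary 1.** *(i) Under any of (H1)–(H3), for every $a\in(0,1)$,*

$$
\varepsilon_{rev}(a)\le\bar C\left(\varepsilon_{fwd}(a^2)+\Gamma a^{N+1}\right). \tag{5}
$$

*(ii) Under (H1) there is $\delta>0$, depending only on $N,c_0,c_1$, such that $\varepsilon_{fwd}(a^2)\le\delta$ implies*

$$
\varepsilon_{fwd}(a^2)\le C\left(\varepsilon_{rev}(a)+a^{N+1}\right). \tag{6}
$$

Under (H1), neither inequality involves the dimension. The next corollary gives explicit rates. Its constants may also depend on $k$.

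**Corollary 2.** *(i) Under any of (H1)–(H3),*

$$
\varepsilon_{rev}(a)\le\bar C\left(a\,|\mathbb E\mathbf x_0|+a^2\,|\mathrm{Cov}(\mu)-I_d|+\Gamma a^3\right).
$$

*(ii) If in addition $\mu$ and $\gamma$ have the same moments up to order $k-1$, where $k\ge3$, then*

$$
\varepsilon_{rev}(a)\le\bar C\,\Gamma a^k,\qquad\varepsilon_{fwd}(a)\le\bar C\,\Gamma a^{k/2}.
$$

*(iii) Let $\nu$ be a log-concave density on $\mathbb R$ whose moments first differ from those of $N(0,1)$ at order $k\ge3$. There is $c>0$, depending only on $\nu$, such that for $\mu=\nu^{\otimes d}$, all $d$ and all $a\le c$,*

$$
\varepsilon_{rev}(a)\ge2\big(1-e^{-cda^{2k}}\big),\qquad\varepsilon_{fwd}(a)\ge2\big(1-e^{-cda^k}\big).
$$

*Remark.* For isotropic log-concave data we may take $k=3$. The horizon $T=\frac16\log d+O(\log\log d)$ then gives any fixed accuracy. Products of centered exponential laws show that the constant $\frac16$ cannot be lowered. For these products and $a=d^{-r}$ with $\frac16<r<\frac13$, the laws $P_a$ and $\gamma$ are asymptotically singular, and yet $\varepsilon_{rev}(a)\to0$.

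If the data are also symmetric, we may take $k=4$. The two thresholds become $\frac18\log d$ and $\frac14\log d$, and the uniform law on the isotropic cube attains them.

*Remark.* Some concentration assumption is needed for (5). Take

$$
\mu=\tfrac12\gamma+\tfrac14N(0,\tfrac12I_d)+\tfrac14N(0,\tfrac32I_d),\qquad a=d^{-1/3}.
$$

This law is isotropic, symmetric and sub-Gaussian, and $\varepsilon_{fwd}(a^2)=O(\sqrt d\,a^2)\to0$. Write $P_a=\frac12(1+w)\gamma$. Since $\sqrt d\,a\to\infty$, we have $\gamma[\min(1,w)]\to0$. The posterior weight of the last two components is $w/(1+w)$. Hence $D_{TV}(\mu_a^*,\gamma)\to0$ and $\varepsilon_{rev}(a)\to1$.

Some nondegeneracy is needed for (6). If $\mu$ is uniform on a sphere centered at the origin, then $\mu_a^*=\mu$ for every $a$ by symmetry. We do not claim (6) under (H2) or (H3).

*Remark.* The quantity $\varepsilon_{rev}$ is the term $A_1$ in the proof of [17, Theorem 1] for the discrete-time sampler. Under (H1), Corollary 2(i) replaces the bound $\sqrt d\,\bar\alpha_n^{1/4}$ for this term by $\bar\alpha_n+\sqrt d\,\bar\alpha_n^2$, and by $\bar\alpha_n^3$ for isotropic data.

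Our results do not concern the other two terms, due to learning and discretization. When $\varepsilon_{fwd}(a)$ is not small, a learned score has to be accurate along $X^*$, as in [17, Lemma 6]. A small training loss under the forward marginals does not by itself ensure this.

### 2.3 Proof outline

We state the lemmas and then deduce the results from them in full. The first lemma turns a Poincaré inequality into dimension-free tensor bounds.

**Lemma 1.** *Let $C_P(\nu)\le\lambda$. For every tensor $B$ of order $j\ge1$,*

$$
\|\langle B,A_j^\nu\rangle\|_{L^2(\nu)}\le j!\,\lambda^{j/2}|B|.
$$

*For $j\ge2$ we have $\|\mathrm{cum}_j(\nu)\|\le C_j\lambda^{j/2}$, where $C_j$ depends only on $j$.*

**Lemma 2.** *Under (H1), $C_P(\mu_{s,y})\le C$ and $|\mathrm{cum}_{N+1}(\mu_{s,y})|\le C$ for all $s\in[0,1/2]$ and $y\in\mathbb R^d$. Moreover, for symmetric tensors $B_j$ of order $j$,*

$$
\sum_{j=1}^N|B_j|\le C\,\Big\|\sum_{j=1}^N\langle B_j,A_j^\mu\rangle\Big\|_{L^1(\mu)}. \tag{7}
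$$

Fix a Borel function $g$ with $|g|\le1$. For $0<s\le1/2$ put

$$
\ell_s=\log\frac{dP_s}{d\gamma},\qquad u_s(y)=\int g\,d\mu_{s,y}.
$$

We follow the rescaled Hermite coefficients of these functions,

$$
\kappa_j(s)=s^{-j/2}\gamma[\nabla^j\ell_s],\qquad g_j(s)=s^{-j/2}\gamma[\nabla^ju_s],\qquad j\ge0.
$$

By (3), $g_0(a)=\int g\,d\mu_a^*$. We expand $\ell_s$ rather than $dP_s/d\gamma$ because the latter need not be close to $1$.

**Lemma 3.** *The functions $\ell_s$, $u_s$ and all their spatial derivatives have polynomial growth. The coefficients extend continuously to $s=0$, with $\kappa_0(0)=0$, $\kappa_j(0)=\kappa_j$ for $j\ge1$, and $g_j(0)=\int gA_j^\mu\,d\mu$. For $s>0$,*

$$
\kappa_j'(s)=-\tfrac12s^{-1-j/2}\,\gamma\big[\nabla^j|\nabla\ell_s|^2\big],\qquad
g_j'(s)=-s^{-1-j/2}\,\gamma\big[\nabla^j(\nabla\ell_s\cdot\nabla u_s)\big]. \tag{8}
$$

The next identity expresses the right-hand sides of (8) through the coefficients themselves. Let $Z,Z'$ be independent with law $\gamma$, and put $Z_\rho=\rho Z+\sqrt{1-\rho^2}Z'$.

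**Lemma 4.** *Let $f,w$ be smooth, with all derivatives of polynomial growth. For $p,q\ge0$ and $m\ge1$,*

$$
\begin{aligned}
\gamma[\nabla^{p+1}f\otimes_1\nabla^{q+1}w]={}&\sum_{r=1}^m\frac{\gamma[\nabla^{p+r}f]\otimes_r\gamma[\nabla^{q+r}w]}{(r-1)!}\\
&+\int_0^1\frac{(1-\rho)^{m-1}}{(m-1)!}\,\mathbb E\big[\nabla^{p+m+1}f(Z)\otimes_{m+1}\nabla^{q+m+1}w(Z_\rho)\big]d\rho.
\end{aligned} \tag{9}
$$

Write $\Sigma_s(y)=\mathrm{Cov}(\mu_{s,y})$. Under (H1) or (H2), we call every $a\in(0,1/2]$ *admissible*. Under (H3), we call $a\in(0,1/2]$ admissible if $\gamma[\|\Sigma_s\|]\le3c_1$ for all $s\in[0,a]$.

**Lemma 5.** *If $a$ is admissible and $0<s\le a$, then*

$$
\begin{aligned}
\gamma\big[\|\nabla^j\ell_s\|^2\big]^{1/2}&\le\bar Cs^{j/2}&&(2\le j\le2N+1),\\
\gamma\big[|\nabla^ju_s|^2\big]^{1/2}&\le\bar Cs^{j/2}&&(1\le j\le2N+1),\\
\gamma\big[|\nabla^{N+1}\ell_s|^2\big]^{1/2}&\le\bar C\,\Gamma s^{(N+1)/2}.
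\end{aligned} \tag{10}
$$

The key estimate says that the coefficients move little.

**Lemma 6.** *If $a$ is admissible and $a\le1/\bar C$ for a sufficiently large $\bar C$, then for $0\le s\le a$ and $1\le j\le N$,*

$$
a^j|\kappa_j(s)-\kappa_j|\le\bar CaK(a), \tag{11}
$$

$$
|g_j(s)-g_j(0)|+\|\kappa_2(s)-\kappa_2\|\le\bar C(a+K(a)). \tag{12}
$$

**Lemma 7.** *If $K(a)\le1/\bar C$ for a sufficiently large $\bar C$, then $a$ is admissible.*

*Proof of Theorem 1.* Write $K=K(a)$.

Step (i). By Lemma 1,

$$
\|R_a\|_{L^1(\mu)}+\|F_a\|_{L^1(\gamma)}\le\bar CK. \tag{13}
$$

The left-hand side of (4) is thus at most $4+\bar CK$. This proves (4) when $K$ exceeds any given threshold of the form $1/\bar C$. Since $a\le K^{1/(N+1)}$, we may assume that Lemma 7, and hence Lemmas 5 and 6, apply.

Step (ii). Use (8) with $j=0$, then (9) with $p=q=0$ and $m=N$. By (10),

$$
\Big|g_0'(s)+\sum_{r=1}^N\frac{s^{r-1}}{(r-1)!}\langle\kappa_r(s),g_r(s)\rangle\Big|\le\bar C\,\Gamma s^N.
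$$

Also $|g_r(s)|\le\bar C$ by (10). Hence (11) and (12) give

$$
a^r\big|\langle\kappa_r(s),g_r(s)\rangle-\langle\kappa_r,g_r(0)\rangle\big|\le\bar C(a+K)K.
$$

Integrating over $(0,a)$ and inserting $g_r(0)=\int gA_r^\mu\,d\mu$, we obtain

$$
\Big|\int g\,d\mu_a^*-\int g\,(1-R_a)\,d\mu\Big|\le\bar C\left\{(a+K)K+\Gamma a^{N+1}\right\}.
$$

Taking the supremum over $g$ bounds the first term in (4).

Step (iii). Let $\ell=\ell_{a^2}$. Its Hermite component of degree $j$ is $\frac{a^j}{j!}\langle\kappa_j(a^2),H_j\rangle$. The sum of the components of degree greater than $N$ has $L^2(\gamma)$-norm at most $\gamma[|\nabla^{N+1}\ell|^2]^{1/2}$. So (10) and (11) yield

$$
\|\ell-\kappa_0(a^2)-F_a\|_{L^2(\gamma)}\le\bar C\left(aK+\Gamma a^{N+1}\right).
$$

By (9) and (10),

$$
\gamma[|\nabla\ell_s|^2]\le\sum_{r=1}^Ns^r|\kappa_r(s)|^2+\bar C\,\Gamma^2s^{N+1},
$$

and (11) gives $|\kappa_r(s)|\le\bar CKa^{-r}$. Therefore (8) implies

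$$
0\le-\kappa_0(a^2)=\int_0^{a^2}\gamma[|\nabla\ell_s|^2]\,\frac{ds}{2s}\le\bar CK^2.
$$

Finally, $e^\ell-1-\ell$ is nonnegative and has $\gamma$-integral $-\kappa_0(a^2)$. Since $P_{a^2}=e^\ell\gamma$, these estimates bound the second term in (4). □

*Proof of Corollary 1.* Both errors are at most $2$, so (4) and (13) give

$$
\varepsilon_{rev}(a)+\varepsilon_{fwd}(a^2)\le\bar C\min(K(a),1). \tag{14}
$$

Hermite orthogonality and the equivalence of norms give $\sum_{j\le N}a^j|\kappa_j|\le C\|F_a\|_{L^1(\gamma)}$. Hence, by (4),

$$
K(a)\le C\varepsilon_{fwd}(a^2)+\bar C(a+K(a))K(a)+\bar C\,\Gamma a^{N+1}.
$$

There is $\delta_1\le1$, of the form $1/\bar C$, such that the middle term can be absorbed whenever $K(a)\le\delta_1$. If $K(a)>\delta_1$, apply this at the point $a'<a$ where $K(a')=\delta_1$. The function $\varepsilon_{fwd}$ is nondecreasing by data processing. In both cases,

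$$
\min(K(a),\delta_1)\le\bar C\left(\varepsilon_{fwd}(a^2)+\Gamma a^{N+1}\right). \tag{15}
$$

Together with (14), this proves (i).

Under (H1), inequality (7) allows the same absorption with $R_a$ in place of $F_a$. So there is $\delta_2\in(0,\delta_1]$ such that $K(a)\le\delta_2$ implies $K(a)\le C(\varepsilon_{rev}(a)+a^{N+1})$. In that case (6) follows from (14).

If $K(a)>\delta_2$, then (15) gives $\delta_2\le C(\delta+a^{N+1})$. For small enough $\delta$ this forces $a^{N+1}\ge\delta\ge\varepsilon_{fwd}(a^2)$, and (6) holds again. □

*Proof of Corollary 2.* Parts (i) and (ii) follow from (14) with $N=2$ and $N=k-1$, respectively.

For (iii), apply Theorem 1 to $\nu$, with $d=1$ and $N=k$. The one-dimensional errors satisfy

$$
\varepsilon_{rev}(a)=\frac{|\kappa_k|}{k!}\|A_k^\nu\|_{L^1(\nu)}\,a^k+O(a^{k+1}),\qquad
\varepsilon_{fwd}(a^2)=\frac{|\kappa_k|}{k!}\|H_k\|_{L^1(\gamma)}\,a^k+O(a^{k+1}).
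$$

Both leading coefficients are positive. For $\mu=\nu^{\otimes d}$, the laws $\mu_a^*$ and $P_a$ are products. The Hellinger affinity $\varrho=\int\sqrt{pq}$ of two densities is multiplicative over products and satisfies $1-\frac12D_{TV}\le\varrho\le e^{-D_{TV}^2/8}$. This proves (iii). □

## 3 Proofs of the lemmas

*Proof of Lemma 1.* We may take $B$ symmetric. The generating function shows that $\int A_j^\nu\,d\nu=0$ for $j\ge1$, and that

$$
\partial_{x_i}\langle B,A_j^\nu\rangle=j\,\langle B(e_i,\cdot),A_{j-1}^\nu\rangle. \tag{16}
$$

Since $\sum_i|B(e_i,\cdot)|^2=|B|^2$, the first claim follows from the Poincaré inequality by induction on $j$.

For the second claim, let $p,q\ge1$ with $p+q=j$. Apply $\nabla_\xi^p\nabla_\eta^q$ at the origin to

$$
\int e^{\xi\cdot x-\Lambda_\nu(\xi)}e^{\eta\cdot x-\Lambda_\nu(\eta)}\nu(dx)=\exp\big(\Lambda_\nu(\xi+\eta)-\Lambda_\nu(\xi)-\Lambda_\nu(\eta)\big).
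$$

On the left we obtain the $d^p\times d^q$ matrix $\int A_p^\nu\otimes A_q^\nu\,d\nu$. By the first claim, its operator norm is at most $p!\,q!\,\lambda^{j/2}$.

On the right, the derivatives of the exponent in $\xi$ alone or in $\eta$ alone vanish at the origin, and the mixed derivatives are cumulants. We thus obtain a sum over those partitions of the $j$ indices in which every block contains both a $\xi$-index and an $\eta$-index.

The partition with one block contributes $\mathrm{cum}_j(\nu)$. Every other partition contributes, up to permutations of rows and columns, a Kronecker product of lower-order cumulants, each read as a matrix with at least one index on each side. Operator norms multiply under Kronecker products, so induction on $j$ completes the proof. □

*Proof of Lemma 2.* The Poincaré bound follows from the result of [5] stated in Section 2.2.

By completing the square, $\mu_{s,y}$ is the image of a probability measure $f\gamma$ under an affine map with linear part $(Q+\tau_sI_d)^{-1/2}$. The function $\log f$ is Lipschitz with constant $L=c_0\sqrt{c_1}$. Gaussian concentration gives

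$$
\gamma[f^t]\le\exp\big(t\gamma[\log f]+t^2L^2/2\big),\qquad t\in\mathbb R.
$$

The case $t=1$ and Jensen's inequality show that $-L^2/2\le\gamma[\log f]\le0$. Hence $\gamma[f^2]+\gamma[1/f]\le C$.

Put $G(\xi)=\int e^{\xi\cdot z-|\xi|^2/2}f(z)\gamma(dz)$. Then $G(0)=1$ and

$$
|\nabla^jG(0)|=|\gamma[fH_j]|\le\sqrt{j!\,\gamma[f^2]}.
$$

Since $N+1\ge3$, we have $\mathrm{cum}_{N+1}(f\gamma)=\nabla^{N+1}\log G(0)$. This is a linear combination of tensor products of the $\nabla^jG(0)$, with coefficients depending only on $N$. Its Euclidean norm is therefore at most $C$. The affine map increases this norm by a factor of at most $c_1^{(N+1)/2}$.

For (7), take $s=0$. Let $P=\sum_j\langle B_j,A_j^\mu\rangle$ and $\tilde P(z)=P(Q^{-1/2}z)$. By (16), $j!\,B_j=\int\nabla^jP\,d\mu$. The Cauchy–Schwarz inequality, the Hermite expansion of $\tilde P$ and the equivalence of norms give

$$
|B_j|\le C\gamma[|\nabla^j\tilde P|^2]^{1/2}\le C\gamma[\tilde P^2]^{1/2}\le C\gamma[|\tilde P|^{1/2}]^2\le C\,\gamma[|\tilde P|f]\,\gamma[1/f].
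$$

Since $\gamma[|\tilde P|f]=\|P\|_{L^1(\mu)}$, the lemma follows. □

*Proof of Lemma 3.* Consider the Mehler kernel

$$
M_s(x,y)=(1-s)^{-d/2}\exp\big(\theta_sx\cdot y-\tau_s(|x|^2+|y|^2)/2\big).
$$

We have $e^{\ell_s}=\int M_s(x,\cdot)\mu(dx)$ and $u_se^{\ell_s}=\int M_s(x,\cdot)g(x)\mu(dx)$. Differentiating in $y$, we find for $j\ge1$

$$
\nabla^j\ell_s(y)=\theta_s^j\,\mathrm{cum}_j(\mu_{s,y})-\tfrac{\tau_s}2\nabla^j|y|^2,\qquad
\nabla^ju_s(y)=\theta_s^j\int gA_j^{\mu_{s,y}}d\mu_{s,y}. \tag{17}
$$

In this proof only, $C_\mu$ denotes constants that may depend on $\mu$, $d$ and the order of the moment considered. Let $s\le1/2$. The exponent in (2) is at most $|y|^2$. By Jensen's inequality, the normalizing constant in (2) is at least $e^{-C_\mu(1+|y|)}$. Hence

$$
|\ell_s(y)|\le C_\mu(1+|y|^2),\qquad \frac{d\mu_{s,y}}{d\mu}\le C_\mu e^{2|y|^2}.
$$

Under each of (H1)–(H3), $\mu$ has a finite exponential moment. So $\int e^{c|x|}d\mu_{s,y}\le C_\mu e^{2|y|^2}$ for some $c>0$, and consequently

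$$
\int|x|^p\,d\mu_{s,y}\le C_\mu(1+|y|)^{2p},\qquad 0\le s\le1/2,\quad p\ge1. \tag{18}
$$

This proves the polynomial growth. By (17),

$$
\kappa_j(s)=(1-s)^{-j}\gamma[\mathrm{cum}_j(\mu_{s,\cdot})]-1_{\{j=2\}}(1-s)^{-1}I_d,\qquad j\ge1, \tag{19}
$$

and there is a corresponding formula for $g_j(s)$. The stated limits as $s\to0$ follow by dominated convergence.

Let $\mathcal N=-\Delta+y\cdot\nabla$. The Mehler kernel solves $2s\,\partial_sM_s=\mathcal NM_s$ in the variable $y$. Therefore

$$
2s\,\partial_s\ell_s=\mathcal N\ell_s-|\nabla\ell_s|^2,\qquad
2s\,\partial_su_s=\mathcal Nu_s-2\nabla\ell_s\cdot\nabla u_s.
$$

Apply $\nabla^j$ and integrate against $\gamma$, which (18) justifies. Since $\gamma[\nabla^j\mathcal Nf]=j\gamma[\nabla^jf]$, the linear terms cancel against the derivative of $s^{-j/2}$. This gives (8). □

*Proof of Lemma 4.* For smooth $f_1,f_2$ with derivatives of polynomial growth, Gaussian integration by parts gives

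$$
\frac d{d\rho}\mathbb E[f_1(Z)f_2(Z_\rho)]=\mathbb E[\nabla f_1(Z)\cdot\nabla f_2(Z_\rho)].
$$

Let $\Phi(\rho)=\mathbb E[\nabla^{p+1}f(Z)\otimes_1\nabla^{q+1}w(Z_\rho)]$. Iterating, we get

$$
\Phi^{(r-1)}(\rho)=\mathbb E[\nabla^{p+r}f(Z)\otimes_r\nabla^{q+r}w(Z_\rho)].
$$

As $Z_0$ is independent of $Z$ and $Z_1=Z$, identity (9) is Taylor's formula for $\Phi(1)$ at $0$. □

*Proof of Lemma 5.* It suffices to show that

$$
\gamma\big[C_P(\mu_{s,\cdot})^{2N+1}\big]\le\bar C,\qquad0<s\le a. \tag{20}
$$

Indeed, $\theta_s\le2\sqrt s$ and $\tau_s\le2s$, so the first two bounds in (10) then follow from (17) and Lemma 1. The third follows from Lemma 2 under (H1). Otherwise it follows from the first bound and (1).

Under (H1) or (H2), the bound (20) is immediate. Assume (H3). Each $\mu_{s,y}$ is log-concave, and the third absolute central moment of a one-dimensional log-concave law is at most an absolute constant times the cube of its standard deviation. By Hölder's inequality, for unit vectors $e,v$,

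$$
|\partial_v(e^\top\Sigma_se)|=\theta_s\,|\mathrm{cum}_3(\mu_{s,y})(e,e,v)|\le C\sqrt s\,\|\Sigma_s\|^{3/2}.
$$

Hence $y\mapsto\|\Sigma_s(y)\|^{-1/2}$ is $C\sqrt s$-Lipschitz. By admissibility and Markov's inequality, it has a $\gamma$-median of at least $(6c_1)^{-1/2}$. Gaussian concentration then yields

$$
\gamma\big(\|\Sigma_s\|>24c_1\big)\le e^{-1/(Cs)}.
$$

Moreover, $\mu_{s,y}$ is $\tau_s$-strongly log-concave, so $\|\Sigma_s\|\le1/\tau_s\le1/s$ by the Brascamp–Lieb inequality. It follows that

$$
\gamma\big[\|\Sigma_s\|^{2N+1}\big]\le(24c_1)^{2N+1}+s^{-2N-1}e^{-1/(Cs)}\le C.
$$

Since $C_P(\mu_{s,y})\le\psi_d\|\Sigma_s(y)\|$, this proves (20). □

*Proof of Lemma 6.* Put

$$
m_i=\max_{0\le s\le a}|\kappa_i(s)|\quad(1\le i\le N),\qquad m_{N+1}=\Gamma,\qquad \mathcal M=\sum_{i=1}^{N+1}a^im_i.
$$

These numbers are finite by Lemma 3.

Step (i). Leibniz's rule reads

$$
\nabla^j(\nabla\ell_s\cdot\nabla w)=\sum_{p+q=j}\binom jp\,\mathrm{Sym}\big(\nabla^{p+1}\ell_s\otimes_1\nabla^{q+1}w\big), \tag{21}
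$$

where the symmetrization $\mathrm{Sym}$ does not increase $|\cdot|$. Let $0\le p\le N-1$ and $1\le q\le N$, and let $w$ be $\ell_s$ or $u_s$. We claim that

$$
s^{-1-(p+q)/2}\big|\gamma[\nabla^{p+1}\ell_s\otimes_1\nabla^{q+1}w]\big|\le\bar C\sum_{i=p+1}^{N+1}s^{i-p-1}m_i. \tag{22}
$$

Apply (9) with $m=N-p$, and estimate every contraction by (1). For the first factor use the Euclidean norm. For the second factor use $\|\cdot\|$ if $w=\ell_s$, which is allowed because $q\ge1$, and use the Euclidean norm if $w=u_s$. The derivatives of $w$ that occur have orders between $2$ and $2N+1$.

By (10), the $r$-th term of the sum in (9) is at most $s^{(p+r)/2}m_{p+r}\cdot\bar Cs^{(q+r)/2}$. By (10) and the Cauchy–Schwarz inequality, the remainder obeys the same bound with $r=N+1-p$. This proves (22).

Step (ii). Let $1\le j\le N$ and take $w=\ell_s$ in (21). The term $(p,q)=(j,0)$ equals the term $(0,j)$, so every term is covered by (22) with $p\le j-1$. Integrating (8), we get

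$$
a^j|\kappa_j(s)-\kappa_j|\le\bar C\sum_{p=0}^{j-1}\sum_{i=p+1}^{N+1}a^{j-p}\,a^im_i\le\bar Ca\mathcal M.
$$

Summing over $j$ yields $\mathcal M\le K(a)+\bar Ca\mathcal M$. For $\bar Ca\le1/2$ we conclude that $\mathcal M\le2K(a)$, and (11) follows.

Step (iii). Take $w=u_s$ in (21). By (22), the term with $p=0$ contributes at most $\bar C\mathcal M\le\bar CK(a)$ to $|g_j(s)-g_j(0)|$. For $p\ge1$, (1) and (10) give directly

$$
\big|\gamma[\nabla^{p+1}\ell_s\otimes_1\nabla^{q+1}u_s]\big|\le\gamma\big[\|\nabla^{p+1}\ell_s\|\,|\nabla^{q+1}u_s|\big]\le\bar Cs^{1+j/2}.
$$

These terms therefore contribute at most $\bar Ca$.

Finally, (8) with $j=2$ reads

$$
\kappa_2'(s)=-s^{-2}\gamma\big[(\nabla^2\ell_s)^2\big]-s^{-2}\gamma\big[\nabla\ell_s\otimes_1\nabla^3\ell_s\big].
$$

By (10), the first term has operator norm at most $\bar C$. By (22) with $(p,q)=(0,2)$, the Euclidean norm of the second has integral at most $\bar CK(a)$ over $(0,a)$. This proves (12). □

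*Proof of Lemma 7.* Since $a\le K(a)^{1/(N+1)}$, we may assume that $K(a)\le1$, that $a\le1/2$, and that $a$ is as small as Lemma 6 requires. Only the case (H3) needs an argument.

The function $v(s)=\gamma[\|\Sigma_s\|]$ is continuous on $[0,1/2]$ by (18), and $v(0)\le c_1$. Suppose that $a$ is not admissible. Then there is a first $s\in(0,a]$ with $v(s)=3c_1$. This $s$ is admissible, so Lemma 6 and (20) apply with $s$ in place of $a$. We estimate the mean and the fluctuation of $\Sigma_s$ separately.

Step (i). By (19),

$$
\gamma[\Sigma_s]=(1-s)^2\,\mathrm{Cov}(\mu)+s(1-s)I_d+(1-s)^2\big(\kappa_2(s)-\kappa_2\big).
$$

Hence (12) gives $\|\gamma[\Sigma_s]\|\le c_1+\bar C(a+K(a))$.

Step (ii). Pisier's inequality [19, Theorem 2.2], applied to the matrix-valued map $\Sigma_s$, states that

$$
\mathbb E\big\|\Sigma_s(Z)-\gamma[\Sigma_s]\big\|\le\frac\pi2\,\mathbb E\Big\|\sum_iZ_i'\,\partial_i\Sigma_s(Z)\Big\|.
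$$

For fixed symmetric $d\times d$ matrices $B_i$, we have by [22, Theorem 4.1.1]

$$
\mathbb E\Big\|\sum_iZ_i'B_i\Big\|\le\sqrt{2\log(2d)}\,\Big\|\sum_iB_i^2\Big\|^{1/2}.
$$

In our case $\partial_i\Sigma_s(y)=\theta_s\,\mathrm{cum}_3(\mu_{s,y})(e_i,\cdot,\cdot)$, so that

$$
\Big\|\sum_i(\partial_i\Sigma_s(y))^2\Big\|^{1/2}\le\theta_s\|\mathrm{cum}_3(\mu_{s,y})\|.
$$

Lemma 1 and (20) now give

$$
\mathbb E\big\|\Sigma_s(Z)-\gamma[\Sigma_s]\big\|\le\bar C\sqrt{a\log(2d)}\le\bar Ca^{1/4}.
$$

The last inequality holds because $K(a)\le1$ implies $d\le a^{-2N-2}$.

Combining the two steps, we obtain

$$
3c_1=v(s)\le c_1+\bar C\big(a^{1/4}+K(a)\big).
$$

This is impossible when $K(a)\le1/\bar C$ for a sufficiently large $\bar C$. Hence $a$ is admissible. □

## References

[1] R. Adamczak and P. Wolff. Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields*, 162:531–586, 2015.

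[2] D. Bakry, I. Gentil, and M. Ledoux. *Analysis and geometry of Markov diffusion operators*. Springer, 2014.

[3] R. Bauerschmidt, T. Bodineau, and B. Dagallier. Stochastic dynamics and the Polchinski equation: an introduction. *Probab. Surv.*, 21:200–290, 2024.

[4] J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. In *International Conference on Learning Representations*, 2024.

[5] G. Brigati and F. Pedrotti. Heat flow, log-concavity, and Lipschitz transport maps. 2024, arXiv:2404.15205.

[6] H.-B. Chen and J. Niles-Weed. Asymptotics of smoothed Wasserstein distances. *Potential Anal.*, 56:571–595, 2022.

[7] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. Zhang. Sampling is as easy as learning the score: theory for diffusion models with minimal data assumptions. In *International Conference on Learning Representations*, 2023.

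[8] Z. Chen, C. Jiang, and Y. Wang. First-order stationarity of reverse diffusions. 2026, arXiv:2609.31612.

[9] G. Conforti, A. Durmus, and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. 2023, arXiv:2308.12240.

[10] R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23:532–569, 2013.

[11] M. Fathi. Higher-order Stein kernels for Gaussian approximation. *Studia Math.*, 256:241–258, 2021.

[12] X. Gao, H. M. Nguyen, and L. Zhu. Wasserstein convergence guarantees for a general class of score-based generative models. *J. Mach. Learn. Res.*, 26, 2025.

[13] L. Giraitis and D. Surgailis. Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics*, pages 21–71. Birkhäuser, 1986.

[14] J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. *Advances in Neural Information Processing Systems*, 33:6840–6851, 2020.

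[15] C. Houdré, V. Pérez-Abreu, and D. Surgailis. Interpolation, correlation identities, and inequalities for infinitely divisible variables. *J. Fourier Anal. Appl.*, 4:651–668, 1998.

[16] B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, Paper No. 4, 2023.

[17] Y. Nakano. Convergence of the denoising diffusion probabilistic models under general noise schedules. Preprint, version of August 5, 2025.

[18] E. Pierret and B. Galerne. Diffusion models for Gaussian distributions: exact solutions and Wasserstein errors. In *International Conference on Machine Learning*, 2025.

[19] G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206, pages 167–241. Springer, 1986.

[20] M. Salmhofer. *Renormalization: an introduction*. Springer, 1999.

[21] S. Strasman, G. Cardoso, S. Le Corff, V. Lemaire, and A. Ocello. On forgetting and stability of score-based generative models. 2026, arXiv:2601.21868.

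[22] J. A. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 8:1–230, 2015.

[23] D.-L. Vu and P. Rebentrost. Reverse quantum state diffusion from differential geometry. 2026, arXiv:2609.39861.
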